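# Beyond Hierarchies: Sharp Retrieval Thresholds for Attention with Few Distinct Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact retrieval thresholds for softmax attention are known when correlated distractors come in a supplied hierarchy of groups. For a general covariance, geometric descriptions of the underlying free energy lose constant factors. We show that the hierarchy is unnecessary. Suppose each of $N$ Gaussian scores has $o(\log N)$ distinct correlations with the others, of either sign and in any arrangement. Then the free energy is given to leading order by an explicit functional of pairs of keys. When all tokens have the same pair counts, it is the free energy of the generalized random energy model built from those counts.

The condition is sharp: for every $c>0$, the formula can fail with $c\log N$ distinct correlations. We also determine exactly which fixed closed sets of correlation values guarantee the formula, and give a necessary and sufficient condition for an arbitrary covariance. As applications, we compute the thresholds of count correction and of averaging by one self-attention layer, with no supplied groups.

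## 1. Introduction

Redundancy in a context need not form a tree. A passage can share its source with some passages, its topic with others, and its wording with a third set. Park [1] computed how strong a relevant item must be to win softmax attention against distractors in supplied, nested groups, and showed that averaging within groups beats dividing by group size. That calculation rests on the generalized random energy model (GREM). It leaves open which features of a correlation matrix determine the threshold when there is no tree.

A natural candidate is the histogram of pairwise correlations. Derrida and Gardner [2, 3] proposed approximating a spin glass by the GREM with the same histogram. This approximation is not exact for the Sherrington–Kirkpatrick model, or even for independent spins. We determine when it is exact.

Our main result is that it is exact whenever the number of distinct correlations in each row is $o(\log N)$ (Theorem 1). It is also exact whenever the correlations lie in a fixed closed set containing no subinterval of $[0,1]$. Neither condition can be relaxed (Proposition 7). Both follow from a criterion for arbitrary covariances: the formula holds precisely when, for a near-optimal prior, the output of attention is insensitive to query noise (Theorems 3 and 4). Theorems 5 and 6 then give the comparison between count correction and averaging without a partition.

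**Relation to prior work.** The GREM free energy is classical [3, 4]. Bolthausen and Kistler [5] solved a nonhierarchical version and found a hidden hierarchy in it. Their energies are sums of independent variables indexed by subsets of the coordinates of a product space. We assume no such representation.

For arbitrary Gaussian processes, the majorizing measure theorem [6] determines the expected maximum up to universal factors. Liu [7] and Chu and Raginsky [8] give finite-temperature bounds. Our pair functional is, after rescaling, the truncated integral in [7, Theorem 2], where it appears with different constants in the upper and lower bounds. Zadik [9] related the maximum to integrated Bayes risk, and [10] gives two-sided comparisons with explicit factors. The upper bound in Theorem 3 belongs to this line of work. We prove it because we need the constant one, but our contribution is the matching lower bound and the determination of when it holds. For planted models, Niles-Weed and Zadik [11] give a condition on pair counts that suffices for a single all-or-nothing transition.

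We borrow annihilating polynomials from the theory of few-distance sets [12], extrapolation in a correlation parameter from communication complexity [13], and a harmonic-measure estimate of the kind used in [14]. The shift in Lemma 11 is a form of quiet planting [15].

## 2. Model and pair functional

For each $d$, let $C$ be an $N\times N$ correlation matrix. Write $C_{ij}=\langle k_i,k_j\rangle$ with unit vectors $k_i\in\mathbb R^N$, called keys. The distractor scores are
$$X_i=\sqrt d\,\langle k_i,G\rangle,$$
where $G$ is a standard Gaussian vector. Token $i$ has a deterministic weight $w_i>0$; ordinary attention has $w_i=1$. All of $N,C,w$ may depend on $d$. The case of main interest is $\log N\asymp d$.

As in [1], a planted item has score $X_*$, with $X_*/d\to s$ in probability. At inverse temperature $\beta>0$, put
$$L_d(\beta)=\frac1d\log\sum_iw_ie^{\beta X_i},\qquad A_*=\frac{e^{\beta X_*}}{e^{\beta X_*}+e^{dL_d(\beta)}}.$$
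Retrieval means $A_*\to1$ in probability, and failure means $A_*\to0$ in probability. The outcome is decided by the sign of
$$\frac1d\log\frac{1-A_*}{A_*}=L_d(\beta)-\frac{\beta X_*}d.\tag{1}$$

Write $\mathrm{KL}(\nu\|w)=\sum_i\nu_i\log(\nu_i/w_i)$, also for unnormalized $w$. For a probability vector $\nu$ on the tokens and a coupling $\pi$ of $\nu$ with itself, define
$$c_\pi(u)=\frac1d\mathrm{KL}(\pi\|\nu\otimes\nu)+\frac{u^2}2\sum_{i,j}\pi_{ij}(1-C_{ij}),\qquad J_\nu(u)=\min_\pi c_\pi(u).$$
The independent and diagonal couplings give $0\le J_\nu(u)\le\min\{u^2/2,\ d^{-1}\log N\}$. The *pair functional* is
$$F_d(\beta)=\sup_\nu\Phi_\nu(\beta),\qquad \Phi_\nu(\beta)=\beta\int_0^\beta\frac{J_\nu(u)}{u^2}\,du-\frac1d\mathrm{KL}(\nu\|w).\tag{2}$$

## 3. Exact thresholds from pair statistics

We use either of two hypotheses.

**(A)** Each row of $C$ has at most $K_d$ distinct entries, where $K_d=o(d)$.

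**(B)** All entries of $C$ lie in a fixed closed set $\mathcal D\subset[-1,1]$, and $\mathcal D\cap[0,1]$ has empty interior.

In (A), the values may depend on the row and on $d$, and need not be separated.

**Theorem 1 (Free energy without a hierarchy).** *Assume (A) or (B). For every fixed $\beta>0$ and arbitrary weights,*
$$L_d(\beta)-F_d(\beta)\longrightarrow0\quad\text{in probability and in }L^1.$$
*Hence retrieval succeeds if $\beta s>\limsup F_d(\beta)$ and fails if $\beta s<\liminf F_d(\beta)$.*

If $\log N=O(d)$, taking $w_i=1$ and letting $\beta\to\infty$ gives the maximum with its exact constant:
$$\frac1d\,\mathbb E\max_iX_i=\sup_\nu\int_0^\infty\frac{J_\nu(u)}{u^2}\,du+o(1).$$

The optimization disappears when all rows have the same exponential statistics. Define
$$\kappa_{ij}(u)=e^{-du^2(1-C_{ij})/2},\qquad S_i(u)=-\frac1d\log\Big(\frac1N\sum_j\kappa_{ij}(u)\Big).$$
Call the array *regular with profile $J$* if $d^{-1}\log N\to\alpha<\infty$ and $\max_i|S_i(u)-J(u)|\to0$ for each $u>0$. The profile is nondecreasing and concave in $u^2$.

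**Corollary 2 (Pair counts determine the threshold).** *For a regular array satisfying (A) or (B), ordinary attention has*
$$L_d(\beta)\longrightarrow F(\beta)=\alpha+\beta\int_0^\beta\frac{J(u)}{u^2}\,du.\tag{3}$$

Suppose, for example, that the entries lie in a fixed finite set, and that each row has $Ne^{-dr(q)+o(d)}$ entries equal to $q$, uniformly over rows. Then
$$J(u)=\min_q\{r(q)+u^2(1-q)/2\}.$$
Let $q_0<\dots<q_L=1$ be the values attaining this minimum on intervals of $u$. Integration gives
$$F(\beta)=\alpha-r(1)+\sum_{\ell=1}^L f\big(\beta;\,r(q_\ell)-r(q_{\ell-1}),\,q_\ell-q_{\ell-1}\big).$$
Here $f(\beta;a,v)$ equals $a+\beta^2v/2$ for $\beta\le\sqrt{2a/v}$, and $\beta\sqrt{2av}$ afterwards. This is the GREM free energy, although no tree was assumed.

**What replaces the context length?** No single effective length reproduces even the two-level free energy in general [1]. Formula (3) supplies a replacement. The number $e^{dJ(u)}$ is an effective count of distinct tokens at resolution $u$, and attention at inverse temperature $\beta$ depends on all resolutions $u\le\beta$.

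## 4. Few correlations make attention insensitive to query noise

The proof passes through an auxiliary retrieval problem. Draw a token $\xi\sim\nu$ and form the noisy query
$$Y_u=u\sqrt d\,k_\xi+Z,$$
with $Z$ an independent standard Gaussian vector. The posterior of $\xi$ is a softmax, and the posterior mean of $k_\xi$ is an attention output:
$$p_j^u(y)\propto\nu_je^{u\sqrt d\langle k_j,y\rangle},\qquad \widehat k_u(y)=\sum_jp_j^u(y)k_j.$$
Define its mean for a given target, and the variance caused by the noise:
$$a_u(i)=\mathbb E[\widehat k_u(Y_u)\mid\xi=i],\qquad v_\nu(u)=\mathbb E|\widehat k_u(Y_u)-a_u(\xi)|^2,\qquad \bar v_\nu=\frac1\beta\int_0^\beta v_\nu(u)\,du.$$
Small variance does not mean that the target is recovered. In a clustered context, the output may reliably be the centre of the target's cluster.

**Theorem 3 (Criterion for an arbitrary covariance).** *For all $d,C,w,\beta$ and $\nu$,*
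$$\Phi_\nu(\beta)-3\beta^2\bar v_\nu^{1/4}\le\mathbb EL_d(\beta)\le F_d(\beta).\tag{4}$$
*For fixed $\beta$, we have $F_d(\beta)-\mathbb EL_d(\beta)\to0$ if and only if there are priors $\nu_d$ with $F_d(\beta)-\Phi_{\nu_d}(\beta)\to0$ and $\bar v_{\nu_d}\to0$.*

*Proof idea; complete proof in Appendix A.* Shift the Gaussian vector by $\sqrt d\int_0^\beta(k_\xi-a_u(\xi))\,du$. When $\bar v_\nu$ is small, each increment is nearly a posterior residual, so the free energy barely changes. In the shifted array, the token $\xi$ certifies the value $\Phi_\nu$.

**Theorem 4 (Insensitivity to noise).** *Under (A) or (B), $\sup_\nu\bar v_\nu\to0$ for every fixed $\beta$.*

*Proof idea; complete proof in Appendix B.* If the output depends on the noise, a key retrieved with independent noise can distinguish the target from a posterior sample. Under (A), a polynomial of degree $2K_d$ detects this event. Analytic continuation shows that the event keeps probability $e^{-O(K_d)}$ when the two noises are almost equal. Hence $O(K_d)$ bits of advice improve the Bayes error by a constant. The I–MMSE identity forbids this at most resolutions when $K_d=o(d)$.

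*Proof of Theorem 1.* Theorems 3 and 4 give $\mathbb EL_d-F_d\to0$. As a function of $G$, $L_d$ is $(\beta/\sqrt d)$-Lipschitz, so its variance is at most $\beta^2/d$. Now use (1). ∎

## 5. Count correction and averaging need no supplied groups

Count correction uses $w_i=1/m_i$. Without a partition, $m_i$ can be the number of tokens whose correlation with $i$ is at least a chosen level. These neighbourhoods may overlap.

**Theorem 5 (Optimal count correction).** *Consider a regular array satisfying (A) or (B). Suppose $d^{-1}\log(N/m_i)\to\alpha_1>0$ uniformly in $i$, and put*
$$c_{\rm cnt}=\int_0^\infty\frac{\min\{J(u),\alpha_1\}}{u^2}\,du.$$
*If $s>c_{\rm cnt}$, count correction retrieves at some fixed $\beta$. If $s<c_{\rm cnt}$, then $\sup_{\beta>0}A_*\to0$ in probability. Moreover, $c_{\rm cnt}\le\sqrt{2\alpha_1}$, with equality exactly when $J(\sqrt{2\alpha_1})=\alpha_1$.*

Averaging can be performed by one self-attention layer. Let $P_t$ be $\kappa(t)$ with its rows normalized, so that $(P_t)_{ij}\propto e^{dt^2C_{ij}/2}$. Replace $X$ by $\bar X=P_tX$ and, as in [1], leave the planted score unchanged. Call the array *transitive* if the permutations preserving $C$ act transitively on the tokens.

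**Theorem 6 (Self-attention averaging beats count correction).** *Consider a regular transitive array satisfying (A) or (B). Put $\sigma(u)=J'(u)/u$, and let $J$ be differentiable at $t>0$. Then, in probability,*
$$\frac1d\max_i\bar X_i\longrightarrow c_{\rm avg}=\int_0^t\big(\sigma(u)-\sigma(t)\big)\,du.$$
*Ordinary attention on $\bar X$ therefore retrieves at all large fixed $\beta$ if $s>c_{\rm avg}$, and fails at every fixed $\beta$ if $s<c_{\rm avg}$.*

*Each row of $P_t$ has entropy $\log N-\alpha_1d+o(d)$, where $\alpha_1=J(t)-t^2\sigma(t)/2$. If $\alpha_1>0$ and $\sigma(t)>0$, then count correction with this same $\alpha_1$ has $c_{\rm cnt}>c_{\rm avg}$.*

Appendix C proves both theorems and Corollary 2. To compare with [1], let the off-diagonal correlations be $0$ or $\rho\in(0,1)$. Give each token $e^{\alpha_2d+o(d)}$ neighbours at correlation $\rho$, with $\alpha=\alpha_1+\alpha_2$. Whatever the similarity graph,
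$$J(u)=\min\{u^2/2,\ \alpha_1+u^2(1-\rho)/2,\ \alpha\},$$
so $c_{\rm cnt}=\sqrt{2\alpha_1}$. If the graph is transitive and $t$ lies inside the middle branch, then $c_{\rm avg}=\sqrt{2\rho\alpha_1}$.

## 6. How far does the formula extend?

**Proposition 7 (Both hypotheses are sharp).** *Fix $\beta>0$, $c>0$ and a subinterval of $[0,1]$ of positive length. There are transitive arrays with $\log N\asymp d$ such that, for large $d$, the matrix $C$ has at most $c\min\{d,\log N\}$ distinct entries and all its off-diagonal entries lie in the interval, but ordinary attention satisfies*
$$\liminf_{d\to\infty}\big(F_d(\beta)-\mathbb EL_d(\beta)\big)>0.$$

The proof is in Appendix D. In particular, a closed set $\mathcal D$ containing $1$ guarantees the formula for all arrangements if and only if $\mathcal D\cap[0,1]$ has empty interior.

**Other Gaussian fields.** Hypothesis (A) covers every field whose correlation is a function of distance in a graph of diameter $o(d)$. With $d\asymp\log N$, examples include fields on the $k$-subsets of an $n$-set with $k=o(n)$, and on the $\lfloor n/2\rfloor$-dimensional subspaces of $\mathbb F_2^n$, whenever correlation depends only on the size of the intersection.

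**Limitations.** The scores are Gaussian, and the results are first-order. They say nothing at the threshold itself. The averaging theorem requires transitivity and access to $C$; estimating $C$ from noisy keys is not treated.

## Appendix A. The criterion: complete proofs

Fix $d,C,\nu$ and drop the subscript on $v_\nu$. Abbreviate $k=k_\xi$, $a_u=a_u(\xi)$ and $\widehat k_u=\widehat k_u(Y_u)$. For random vectors, write $(f,g)=\mathbb E\langle f,g\rangle$ and $\|f\|^2=(f,f)$. Mutual information is denoted by $\mathsf I$, and $Z'$ is a fresh standard Gaussian vector.

Let $\Sigma_u(y)$ be the covariance of the keys under $p^u(y)$, and set
$$I(u)=I_\nu(u)=\frac1d\mathsf I(\xi;Y_u),\qquad\mathcal E(u)=\|k-\widehat k_u\|^2,\qquad\Gamma(u)=u^2d\,\mathbb E\operatorname{tr}\big(\Sigma_u(Y_u)^2\big).$$
We use the standard Gaussian-channel identities [16, 17]
$$\nabla\widehat k_u=u\sqrt d\,\Sigma_u,\qquad I'(u)=u\mathcal E(u),\qquad\mathcal E'(u)=-2\Gamma(u)/u.\tag{5}$$
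Since $\mathcal E$ is nonincreasing with values in $[0,1]$, for $0<\lambda<\lambda'$,
$$\int_0^\infty\Gamma(u)\frac{du}u\le\frac12,\qquad\int_0^\beta[\mathcal E(\lambda u)-\mathcal E(\lambda'u)]\,du\le\beta\log\frac{\lambda'}\lambda.\tag{6}$$
For the second bound, insert the factor $\beta/u\ge1$ and use Frullani's integral. Properties of conditional expectation give
$$(k,a_u)=\|\widehat k_u\|^2=1-\mathcal E(u),\quad\|a_u\|^2=1-\mathcal E(u)-v(u),\quad\|k-a_u\|^2=\mathcal E(u)-v(u).\tag{7}$$

Let $y_\tau=\tau k+B_\tau$, with $B$ an independent Brownian motion, and put $M_u=\mathbb E[k\mid y_\tau,\ \tau\le u^2d]$. This is a martingale, and $(\xi,M_u)$ has the same law as $(\xi,\widehat k_u)$.

Finally, for any coupling of $\xi\sim\nu$ with an integrable vector $V$, the Gibbs variational principle gives
$$\mathbb E\log\sum_iw_ie^{b\langle k_i,V\rangle}\ge b\,(k,V)-\mathsf I(\xi;V)-\mathrm{KL}(\nu\|w).\tag{8}$$
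Equality holds when the conditional law of $\xi$ given $V$ is the corresponding softmax.

### A.1. Comparison with mutual information

Define
$$\Psi_\nu=\beta\int_0^\beta\frac{I(u)}{u^2}\,du-\frac{\mathrm{KL}(\nu\|w)}d=\beta\int_0^\beta\mathcal E(u)\,du-I(\beta)-\frac{\mathrm{KL}(\nu\|w)}d.$$
The two expressions agree by (5) and integration by parts.

**Lemma 8.** *There is a prior $\nu$ with $\mathbb EL_d(\beta)\le\Psi_\nu$.*

*Proof.* Given $G$, draw $\xi$ from the weighted distractor softmax, and let $\nu$ be its marginal law. Let $\gamma$ be the standard Gaussian law, $Q_u$ the law of $Y_u$, and $W(u)=d^{-1}W_2^2(Q_u,\gamma)$, where $W_2$ is the Wasserstein distance.

Talagrand's inequality [18] states that $W_2^2(Q,\gamma')\le2\mathrm{KL}(Q\|\gamma')$ for every translate $\gamma'$ of $\gamma$. Apply it to the conditional law of $G$ given $\xi$, with $\gamma'$ centred at $\beta\sqrt d\,k$. Mixing the couplings gives
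$$d\,W(\beta)\le2\mathsf I(\xi;G)-2\beta\sqrt d\,(k,G)+\beta^2d.$$
By equality in (8),
$$\mathbb EL_d+d^{-1}\mathrm{KL}(\nu\|w)\le(\beta^2-W(\beta))/2.$$

An Ornstein–Uhlenbeck flow $\mu_\tau$ satisfies the evolution variational inequality [19, Chapter 11]
$$\tfrac12\tfrac{d}{d\tau}W_2^2(\mu_\tau,\gamma)+\tfrac12W_2^2(\mu_\tau,\gamma)\le-\mathrm{KL}(\mu_\tau\|\gamma)\quad\text{for a.e. }\tau.$$
The curve $\mu_\tau=Q_{\beta e^{-\tau}}$ is such a flow, and $\mathrm{KL}(Q_u\|\gamma)=d\,(u^2/2-I(u))$. Hence $(W/u)'\ge1-2I(u)/u^2$ almost everywhere. The function $W$ is locally Lipschitz and $W(u)\le u^2$. Integrating gives $(\beta^2-W(\beta))/2\le\beta\int_0^\beta I(u)u^{-2}du$. ∎

**Lemma 9.** *Let $(\xi,\xi')\sim\pi$ be a self-coupling of $\nu$, independent of $Z$. Then*
$$I(u)+\frac1{2d}\mathsf I(\xi;\xi'\mid Y_u)\le c_\pi(u).\tag{9}$$
*Moreover,*
$$I(u)\le J_\nu(u)\le I(u)+\tfrac12u^2v(u).\tag{10}$$

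*Proof.* Put $b=u\sqrt d$. By Lévy's characterization, the innovation process $y_\tau-\int_0^\tau\mathbb E[k\mid y_r]\,dr$ is a Brownian motion. Let $bV$ be its value at time $b^2$. Then $V$ is standard Gaussian, $b(k,V)=2dI(u)$ by (5), and $\mathsf I(\xi;V)\le dI(u)$ by data processing. This construction works for any prior $\mu$. So (8) gives, for all weights $w$,
$$\mathbb E\log\sum_jw_je^{b\langle k_j,Z\rangle}\ge dI_\mu(u)-\mathrm{KL}(\mu\|w).\tag{11}$$

Writing out the Gaussian likelihood ratio, and using $\xi'\sim\nu$, gives
$$-dI(u)=\mathbb E\log\sum_j\nu_je^{-b^2(1-C_{\xi'j})}e^{b\langle k_j,Z\rangle}.$$
Condition on $\xi'$ and apply (11), with $\mu$ the conditional law of $\xi$. We obtain
$$-dI(u)\ge\mathsf I(\xi;Y_u\mid\xi')-\mathsf I(\xi;\xi')-b^2\,\mathbb E(1-C_{\xi\xi'}).$$
By the chain rule, $\mathsf I(\xi;Y_u\mid\xi')=dI(u)+\mathsf I(\xi;\xi'\mid Y_u)-\mathsf I(\xi;\xi')$. This proves (9) and the left inequality in (10).

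For the right inequality, draw $j$ from $p^u(Y_u)$. Then $(j,Y_u)$ has the law of $(\xi,Y_u)$, and
$$\mathbb E(1-C_{\xi j})=\mathcal E(u),\qquad\mathsf I(\xi;j)=dI(u)-\mathsf I(\xi;Y_u\mid j).$$
Given $j$, the query $Y_u$ is a standard Gaussian vector centred at $bk_j$. Apply the variational formula for relative entropy with the linear test function determined by $h=b(k-a_u)$, which is a function of $\xi$:
$$\mathsf I(\xi;Y_u\mid j)\ge(h,Y_u-bk_j)-\tfrac12\|h\|^2=b\,(h,k-\widehat k_u)-\tfrac12\|h\|^2=\tfrac12\|h\|^2.$$
By (7), this equals $b^2(\mathcal E(u)-v(u))/2$. So the coupling of $\xi$ and $j$ costs at most $I(u)+u^2v(u)/2$. ∎

**Lemma 10 (A little advice changes little).** *For any random variable $S$ and any $u_1>u$,*
$$\big\|\mathbb E[k\mid Y_u,S]-\widehat k_u\big\|^2\le\mathcal E(u)-\mathcal E(u_1)+\frac{2\,\mathsf I(\xi;S\mid Y_u)}{d(u_1^2-u^2)}.\tag{12}$$
*If a list of tokens $l_1,\dots,l_R$ is conditionally independent of $\xi$ given $Y_u$, then*
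$$\Big(\mathbb E\max_r|\langle k_{l_r},k-\widehat k_u\rangle|\Big)^2\le\mathcal E(u)-\mathcal E(u_1)+\frac{2\log(2R)}{d(u_1^2-u^2)}.\tag{13}$$

*Proof.* Let $T=d(u_1^2-u^2)$ and $Y'=\sqrt T\,k+Z'$. Observing $Y_u$ and $Y'$ is equivalent to observing $Y_{u_1}$. Therefore (5), the chain rule and the variance bound on Gaussian-channel information give
$$\tfrac T2\mathcal E(u_1)\le\mathsf I(\xi;Y'\mid Y_u)\le\mathsf I(\xi;S\mid Y_u)+\tfrac T2\big\|k-\mathbb E[k\mid Y_u,S]\big\|^2.$$
Pythagoras gives (12).

For (13), let $S$ consist of the list, the maximizing position and the sign of that inner product. Then $\mathsf I(\xi;S\mid Y_u)\le\log(2R)$. Condition the signed inner product on $(Y_u,S)$ and use Cauchy–Schwarz. ∎

### A.2. The matching lower bound

**Lemma 11 (A shift that barely changes the free energy).** *Put $U_u=\sqrt d\int_0^u(k-a_t)\,dt$ and $\eta=\int_0^\beta\sqrt{v(u)}\,du$. For every convex $1$-Lipschitz function $f$,*
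$$\mathbb Ef(Z+U_\beta)\le\mathbb Ef(Z)+\sqrt d\,\big(\sqrt{2\beta\eta}+\eta\big).$$

*Proof.* Let $V_u=Z+U_u=Y_u-\sqrt d\int_0^ua_t\,dt$. For $t\le u$, the vector $(t/u)Y_u+\sqrt{1-t^2/u^2}\,Z'$ has the same joint law with $\xi$ as $Y_t$. Applying $\widehat k_t$ to it estimates $a_t$ from $Y_u$ with mean squared error $v(t)$. Hence $\|a_t-\mathbb E[a_t\mid Y_u]\|\le\sqrt{v(t)}$, and
$$\|V_u-\mathbb E[V_u\mid Y_u]\|\le\sqrt d\,\eta.$$

Let $f_\lambda(x)=\min_y\{f(y)+|x-y|^2/(2\lambda)\}$ be the Moreau envelope. It satisfies $f-\lambda/2\le f_\lambda\le f$ and $|\nabla f_\lambda|\le1$, and its gradient is $\lambda^{-1}$-Lipschitz. The residual $k-\widehat k_u$ has $L^2$ norm at most one and is orthogonal to $\nabla f_\lambda(\mathbb E[V_u\mid Y_u])$. Thus
$$\partial_u\mathbb Ef_\lambda(V_u)=\sqrt d\,\big(\nabla f_\lambda(V_u),\,k-\widehat k_u+\widehat k_u-a_u\big)\le\frac{\eta d}\lambda+\sqrt{d\,v(u)}.$$
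Integrating bounds $\mathbb Ef(V_\beta)-\mathbb Ef(Z)$ by $\lambda/2+\beta\eta d/\lambda+\eta\sqrt d$. Optimize over $\lambda$. ∎

*Proof of (4) and of sufficiency in Theorem 3.* Lemma 8 and (10) give the upper bound.

For the lower bound, (7) gives $(k,U_\beta)=\sqrt d\int_0^\beta\mathcal E$. Since $a_u=\mathbb E[M_u\mid\xi]$, Jensen's inequality and the martingale property give
$$\|U_\beta\|^2\le d\,\Big\|\int_0^\beta(k-M_u)\,du\Big\|^2=d\int_0^\beta\!\!\int_0^\beta\mathcal E(\max\{t,u\})\,dt\,du=2dI(\beta).$$
Therefore $\mathsf I(\xi;Z+U_\beta)\le\frac12\|U_\beta\|^2\le dI(\beta)$. Apply (8) with $V=Z+U_\beta$, and Lemma 11 with
$$f(x)=\frac1{\beta\sqrt d}\log\sum_iw_ie^{\beta\sqrt d\langle k_i,x\rangle}.$$
This gives $\mathbb EL_d\ge\Psi_\nu-\beta(\sqrt{2\beta\eta}+\eta)$. By (10) and $v\le1$, we also have $\Psi_\nu\ge\Phi_\nu-\beta\eta/2$. Since $\eta\le\beta\sqrt{\bar v_\nu}\le\beta$ and $\sqrt2+3/2<3$, (4) follows. Sufficiency is immediate. ∎

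### A.3. Necessity

The cost $c_\pi$ is convex in $\pi$ and invariant under transposition, so it has a symmetric minimizer.

**Lemma 12.** *Let $\pi$ be a symmetric minimizer of $c_\pi(u)$, and let $P$ be its Markov operator on vector-valued functions of the token. For $0<\delta<1$, put*
$$\omega(u)=\mathcal E((1-\delta)u)-\mathcal E((1+\delta)u)+\frac{2\,(J_\nu(u)-I(u))}{\delta u^2}.$$
*Then*
$$\|P(k-a_u)\|^2\le\omega,\qquad v(u)+\tfrac12\|a_u-Pa_u\|^2\le\omega+2\sqrt\omega.$$

*Proof.* Put $g=J_\nu(u)-I(u)$. By (9), $\mathsf I(\xi;\xi'\mid Y_u)\le2dg$. Apply (12) with $S=\xi'$ and $u_1=(1+\delta)u$, and then take conditional expectations given $\xi'$. This is the first inequality.

Let $u_0=(1-\delta)u$. By (5) and (9),
$$I(u)-\tfrac12(u^2-u_0^2)\mathcal E(u_0)\le I(u_0)\le c_\pi(u_0)=I(u)+g-\tfrac12(u^2-u_0^2)\big(1-(k,Pk)\big).$$
Since $u^2-u_0^2\ge\delta u^2$, this gives $(k,Pk)\ge1-\mathcal E(u)-\omega$. The operator $P$ is a self-adjoint contraction, so
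$$(a_u,Pa_u)=(k,Pk)-(k+a_u,P(k-a_u))\ge1-\mathcal E(u)-\omega-2\sqrt\omega.$$
Finally, use $\frac12\|a_u-Pa_u\|^2\le\|a_u\|^2-(a_u,Pa_u)$ and (7). ∎

*Proof of necessity in Theorem 3.* Take $\nu=\nu_d$ from Lemma 8, so that $\mathbb EL_d\le\Psi_\nu\le\Phi_\nu\le F_d$. If the outer terms differ by $o(1)$, then $F_d-\Phi_\nu\to0$ and $\int_0^\beta(J_\nu-I)u^{-2}du\to0$. By (6),
$$\limsup_{d\to\infty}\int_0^\beta\omega(u)\,du\le\beta\log\frac{1+\delta}{1-\delta}.$$
Integrate the bound on $v$ in Lemma 12, use Cauchy–Schwarz, and let $\delta\downarrow0$. ∎

## Appendix B. Insensitivity to noise: complete proofs

### B.1. Few values in each row

*Proof of Theorem 4 under (A).* Write $K=K_d$. Fix $0<\varepsilon<1/8$ and $0<\delta<1/6$. Consider any $u\ge\varepsilon$ with $v(u)\ge8\varepsilon$, and put $b=u\sqrt d$. For $0\le\theta<1$, let $Z_\theta=\theta Z+\sqrt{1-\theta^2}\,Z'$. Using independent auxiliary randomness, draw
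$$j\sim p^u(bk+Z),\qquad l\sim p^u(bk+Z_\theta).$$
Write $\mathcal H=(\xi,Z,j)$ and $T=C_{\xi l}-C_{jl}$. The law of $\mathcal H$ does not depend on $\theta$.

*Independent noise.* At $\theta=0$, (7) gives $\mathbb E_0T=(k,a_u)-\|a_u\|^2=v(u)$. Since $T\le2$, we get $\mathbb P_0(T\ge2\varepsilon)\ge3\varepsilon$. Hence, with probability at least $2\varepsilon$,
$$\mathbb P_0(T\ge2\varepsilon\mid\mathcal H)\ge\varepsilon.\tag{14}$$

*An annihilating polynomial.* Let $\mathcal D_l$ be the set of entries in row $l$, and define
$$Q_{il}(x)=\prod_{c\in\mathcal D_l:\ c>C_{il}-\varepsilon}(c-x)^2=\sum_{n=0}^{2K}q_{il,n}x^n.$$
Then $\sum_n|q_{il,n}|\le4^K$. Because $C_{jl}\in\mathcal D_l$,
$$\varepsilon^{2K}\mathbf 1\{T\ge2\varepsilon\}\le Q_{\xi l}(C_{jl})\le4^K\mathbf 1\{T\ge\varepsilon\}.\tag{15}$$
Also $Q_{il}(C_{jl})=\langle\phi_j,\psi_{il}\rangle$, where
$$\phi_j=\bigoplus_{n=0}^{2K}k_j^{\otimes n},\qquad\psi_{il}=\bigoplus_{n=0}^{2K}q_{il,n}k_l^{\otimes n},\qquad|\phi_j|\le2^K,\quad|\psi_{il}|\le4^K.$$

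Let $R_i(z)=\sum_lp_l^u(bk_i+z)\psi_{il}$, and let $R_{i,n}$ be its Hermite component of degree $n$. Given $\mathcal H$, the vector $Z'$ is still standard Gaussian. Mehler's formula therefore gives
$$h(\theta):=\mathbb E_\theta[Q_{\xi l}(C_{jl})\mid\mathcal H]=\sum_{n\ge0}\theta^n\langle\phi_j,R_{\xi,n}(Z)\rangle.$$
By Parseval, $\mathbb E\sum_n|R_{\xi,n}(Z)|^2\le16^K$. So the series is almost surely analytic in the unit disc. By continuity, the identity holds simultaneously for all $\theta\in[0,1)$.

By Markov's inequality, $\sum_n|R_{\xi,n}(Z)|^2\le16^K/\varepsilon$ outside an event of probability $\varepsilon$. Combine this with (14), (15) and Cauchy–Schwarz. On an $\mathcal H$-measurable event of probability at least $\varepsilon$,
$$h(0)\ge\varepsilon^{2K+1},\qquad\sup_{|z|\le1-\delta/2}|h(z)|\le H:=8^K\sqrt{2/(\varepsilon\delta)}.\tag{16}$$

*Continuation to almost equal noises.* Run a planar Brownian motion from $0$ until it hits the segment $[1-2\delta,1-\delta]$ or the circle $|z|=1-\delta/2$. It hits the segment first with some probability $p_\delta>0$. Let $\Theta$ have the law of the hitting point, conditioned on that event.

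On the event (16), the function $\log(|h|/H)$ is subharmonic and nonpositive in this disc. Therefore
$$p_\delta\,\mathbb E_\Theta\log\frac H{h(\Theta)}\le\log\frac H{h(0)}\le\log\frac H{\varepsilon^{2K+1}}.$$
By Markov's inequality, $h(\Theta)\ge4^Ke^{-AK}$ with $\Theta$-probability at least $1/2$, where $A>0$ depends only on $\varepsilon$ and $\delta$. By Fubini and (15), there is a deterministic $\theta\in[1-2\delta,1-\delta]$ such that
$$\mathbb P_\theta(T\ge\varepsilon\mid\mathcal H)\ge e^{-AK}$$
with probability at least $\varepsilon/2$.

Fix this $\theta$. Given $\mathcal H$, draw $R=\lceil e^{AK}\rceil$ independent copies $l_1,\dots,l_R$ of $l$, each with its own $Z'$. With probability at least $\varepsilon/4$, one of them has $T\ge\varepsilon$. Thus
$$\mathbb E\max_r|\langle k_{l_r},k-k_j\rangle|\ge\varepsilon^2/4.\tag{17}$$

*A short list cannot separate $\xi$ from $j$.* Put $u'=u/\theta\le(1+3\delta)u$, $u_1=(1+4\delta)u$, and $\Delta(u)=\mathcal E(u)-\mathcal E(u_1)$. Form $Y_u$ and $Y_{u'}$ with the same $Z$, and split
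$$k-k_j=(k-\widehat k_{u'})+(\widehat k_{u'}-\widehat k_u)+(\widehat k_u-k_j).$$
Since $bk+Z_\theta=\theta Y_{u'}+\sqrt{1-\theta^2}\,Z'$, the list is conditionally independent of $\xi$ given $Y_{u'}$. It is also conditionally independent of $j$ given $Y_u$, and $(j,Y_u)$ has the law of $(\xi,Y_u)$. So (13) applies to the first and third terms. As $u_1^2-u'^2\ge2\delta\varepsilon^2$, each contributes at most
$$\sqrt{\Delta(u)}+\zeta_d,\qquad\zeta_d=\Big(\frac{\log(2R)}{\delta\varepsilon^2d}\Big)^{1/2}.$$
Hypothesis (A) gives $\zeta_d\to0$.

For the middle term, $bk+Z_\theta$ is a degraded version of $Y_{u'}$, so
$$\|\widehat k_{u'}-\widehat k_u(bk+Z_\theta)\|^2=\mathcal E(u)-\mathcal E(u')\le\Delta(u).$$
A Hermite expansion conditional on $\xi$, the inequality $1-\theta^n\le n(1-\theta)$, and (5) give
$$\|\widehat k_u(bk+Z_\theta)-\widehat k_u\|^2\le2(1-\theta)\Gamma(u)\le4\delta\Gamma(u).$$
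Comparing with (17), every $u\ge\varepsilon$ with $v(u)\ge8\varepsilon$ satisfies
$$\varepsilon^2/4\le3\sqrt{\Delta(u)}+2\sqrt{\delta\Gamma(u)}+2\zeta_d.$$

*Integration over resolutions.* By (6), the averages of $\Delta$ and $\Gamma$ on $[0,\beta]$ are at most $4\delta$ and $1/2$. The right side above therefore has average at most $8\sqrt\delta+2\zeta_d$. Since $v\le1$,
$$\bar v_\nu\le\frac\varepsilon\beta+8\varepsilon+\frac4{\varepsilon^2}\big(8\sqrt\delta+2\zeta_d\big).$$
This bound does not depend on $\nu$. Let $d\to\infty$, then $\delta\downarrow0$, then $\varepsilon\downarrow0$. ∎

### B.2. Values in a set without intervals

*Proof of Theorem 4 under (B).* For $0\le\theta\le\pi/2$, put
$$Y(\theta)=u\sqrt d\,k+Z\cos\theta+Z'\sin\theta,\qquad c(\theta)=\langle\widehat k_u(Y(0)),\widehat k_u(Y(\theta))\rangle.$$
Then $v(u)=\mathbb E[c(0)-c(\pi/2)]$. The derivative of $Y(\theta)$ is standard Gaussian and independent of $Y(\theta)$, so (5) gives $\mathbb Ec'(\theta)^2\le\Gamma(u)$.

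Given the two queries, draw $j$ and $l$ independently from their posteriors. The variable $C_{jl}$ lies in $\mathcal D$ and has conditional mean $c(\theta)$. By the law of total variance, its conditional variance is at most the sum of the operator norms of the two posterior covariances. Hence
$$\mathbb E\operatorname{dist}(c(\theta),\mathcal D)^2\le\frac{2\sqrt{\Gamma(u)}}{u\sqrt d}.$$
The chain rule and Cauchy–Schwarz, as in the Modica–Mortola estimate, give
$$\Lambda(u):=\mathbb E\Big|\int_{c(\pi/2)}^{c(0)}\operatorname{dist}(x,\mathcal D)\,dx\Big|\le3\,\Gamma(u)^{3/4}u^{-1/2}d^{-1/4}.$$
By Hölder's inequality and (6), $\int_0^\beta\Lambda\le2\sqrt\beta\,d^{-1/4}$.

For $0<\varepsilon<1$, hypothesis (B) and compactness give
$$\chi:=\min_{0\le y\le1-\varepsilon}\int_y^{y+\varepsilon}\operatorname{dist}(x,\mathcal D)\,dx>0.$$
Outside an event of probability at most $\Lambda(u)/\chi$, we have $c(0)-\max\{c(\pi/2),0\}<\varepsilon$. Since $|c(\pi/2)|\le\sqrt{c(0)}$, this implies $c(0)-c(\pi/2)\le2\sqrt\varepsilon$. Thus $v(u)\le2\sqrt\varepsilon+2\Lambda(u)/\chi$. Integrate, let $d\to\infty$, and then let $\varepsilon\downarrow0$. The bounds are uniform in $\nu$. ∎

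## Appendix C. Regular arrays and the two corrections: complete proofs

*Proof of Corollary 2.* We first show that, for every array and every $\nu$,
$$J_{\rm unif}(u)\ge\min_iS_i(u),\qquad J_\nu(u)\le2\max_iS_i(u)-\min_iS_i(u).\tag{18}$$
Note that $d\,c_\pi=\sum_{i,j}\pi_{ij}\log[\pi_{ij}/(\nu_i\nu_j\kappa_{ij})]$. For uniform $\nu$, Jensen's inequality bounds this below by $-\log(N^{-2}\sum_{i,j}\kappa_{ij})$. This gives the first inequality.

For the second, minimize $\frac12x^\top\kappa x-\sum_i\nu_i\log x_i$ over vectors that are positive on the support of $\nu$ and zero elsewhere. A minimizer exists by coercivity. Its stationarity equations say that $\pi_{ij}=x_ix_j\kappa_{ij}$ is a self-coupling of $\nu$. Hence $x^\top\kappa x=1$, and
$$d\,J_\nu\le2\sum_i\nu_i\log(x_i/\nu_i)\le2\log\sum_ix_i.$$
The matrix $\kappa$ is positive semidefinite by the Schur product theorem. With $z$ the uniform probability vector, Cauchy–Schwarz gives
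$$e^{-d\max_iS_i}\sum_ix_i\le x^\top\kappa z\le(z^\top\kappa z)^{1/2}\le e^{-d\min_iS_i/2}.$$
This proves (18).

For a regular array, both $J_{\rm unif}$ and $\sup_\nu J_\nu$ therefore converge to $J$. In particular $J(u)\le u^2/2$. When $w_i=1$, we have $-\mathrm{KL}(\nu\|w)\le\log N$, with equality for the uniform prior. Dominated convergence in (2) and Theorem 1 give (3). ∎

*Proof of Theorem 5.* By Corollary 2, the corrected free energy converges to $\beta h_{\rm cnt}(\beta)$, where
$$h_{\rm cnt}(\beta)=\int_0^\beta\frac{J(u)}{u^2}\,du+\int_\beta^\infty\frac{\alpha_1}{u^2}\,du.$$
Since $J$ is nondecreasing, $\inf_\beta h_{\rm cnt}=c_{\rm cnt}$. This proves retrieval for $s>c_{\rm cnt}$. The bound $J\le u^2/2$ gives $c_{\rm cnt}\le\sqrt{2\alpha_1}$. Equality holds exactly when $J=u^2/2$ on $[0,\sqrt{2\alpha_1}]$, which by concavity in $u^2$ is the stated condition.

Now let $s<c_{\rm cnt}$. The right side of (1) is a convex function $g_d(\beta)$. Its pointwise limit $g$ is positive and continuous, has $g(0+)=\alpha_1$, and tends to infinity. By convexity, the convergence in probability is uniform on compact subsets of $(0,\infty)$.

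For $\beta\le\beta_0$, convexity gives $g_d(\beta)\ge g_d(\beta_0)-|g_d(2\beta_0)-g_d(\beta_0)|$, whose limit is positive for small $\beta_0$. For a large fixed $\beta_1$, with probability tending to one, $g_d$ is increasing on $[\beta_1,\infty)$. Thus $\inf_\beta g_d$ is bounded away from zero with probability tending to one, and $\sup_\beta A_*\to0$. ∎

*Proof of Theorem 6.* Take $\nu$ uniform. By transitivity, $S_i(u)$ does not depend on $i$. By (18), it equals both $J_\nu(u)$ and the supremum over all priors. The coupling $\pi_u\propto\kappa(u)$ attains this value. Its Markov operator is $P_u$, which is positive semidefinite.

*The averaged keys.* By (10) and Theorem 4, $I\to J$ in $L^1$ on bounded intervals. These functions are monotone and concave in $u^2$. They therefore converge pointwise, and $\mathcal E(u)\to\sigma(u)$ wherever $J$ is differentiable. At such a point, $\lim_{\delta\downarrow0}\limsup_d\omega(u)=0$. Lemma 12 gives
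$$\|P_uk-a_u\|\to0,\qquad\|a_u-M_u\|^2=v(u)\to0.$$
Put $\bar k=P_tk$, so that $\bar X_i=\sqrt d\,\langle\bar k_i,G\rangle$. For $u\le t$, we have $(M_t,M_u)=(k,M_u)=1-\mathcal E(u)$. Hence, at every differentiability point $u\le t$,
$$(k,P_uk),\quad(\bar k,P_uk),\quad(\bar k,a_u)\ \longrightarrow\ 1-\sigma(u).\tag{19}$$
Since $c_{\pi_u}(u)\to J(u)$, it follows that
$$d^{-1}\mathrm{KL}(\pi_u\|\nu\otimes\nu)\longrightarrow J(u)-u^2\sigma(u)/2.\tag{20}$$
At $u=t$, this is the entropy assertion.

*Lower bound.* Apply Lemma 11 with $\beta=t$ and $f(x)=\max_i\langle\bar k_i,x\rangle$. By Theorem 4 and (19),
$$\frac1d\mathbb E\max_i\bar X_i\ge\frac{(\bar k,Z+U_t)}{\sqrt d}-o(1)=\int_0^t(\bar k,k-a_u)\,du-o(1)\longrightarrow c_{\rm avg}.$$

*Upper bound.* The vectors $\bar k_i$ have a common norm, at most one. Add a common orthogonal component to make them unit vectors. This changes neither their distances nor the expected maximum, and the new array is transitive. Let $\bar J_d$ be its function $J_{\rm unif}$. By (4) and (18), for every $\beta$,
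$$\frac1d\mathbb E\max_i\bar X_i\le\frac{\log N}{\beta d}+\int_0^\beta\frac{\bar J_d(u)}{u^2}\,du.$$
Bound $\bar J_d(u)$ using the coupling $\pi_{u'}$ with $u'=\min\{u,t\}$:
$$\bar J_d(u)\le\frac1d\mathrm{KL}(\pi_{u'}\|\nu\otimes\nu)+\frac{u^2}2\big[\|\bar k\|^2-(\bar k,P_{u'}\bar k)\big].$$
Positive semidefiniteness gives $(\bar k,P_{u'}\bar k)\ge2(\bar k,P_{u'}k)-(k,P_{u'}k)$. So (19) and (20) give, for almost every $u$,
$$\limsup_d\bar J_d(u)\le\widetilde J(u):=\begin{cases}J(u)-u^2\sigma(t)/2,&u\le t,\\ \alpha_1,&u\ge t.\end{cases}$$
Since $\bar J_d(u)/u^2\le1/2$, we may apply the reverse Fatou lemma and then let $\beta\to\infty$. The resulting bound is $\int_0^\infty\widetilde J(u)u^{-2}du$, which equals $c_{\rm avg}$ by integration by parts.

*Conclusion.* The variable $d^{-1}\max_i\bar X_i$ has variance at most $1/d$, so it converges in probability. The retrieval statements follow from
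$$e^{\beta\max_i\bar X_i}\le\sum_ie^{\beta\bar X_i}\le Ne^{\beta\max_i\bar X_i}.$$
Concavity in $u^2$ gives $\widetilde J\le\min\{J,\alpha_1\}$. If $\alpha_1$ and $\sigma(t)$ are positive, this inequality is strict for small $u>0$. Hence $c_{\rm avg}<c_{\rm cnt}$. ∎

## Appendix D. Sharpness: complete proof

*Proof of Proposition 7.* Write the interval as $[q-\tau,q+\tau]$, shrinking it if necessary. Let $n=\lfloor c_0d\rfloor$ and $m=\lceil e^{\beta^2d}\rceil$, where $0<c_0<c\min\{1,\beta^2\}$ will be chosen small. For $x\in\{-1,1\}^n$ and $1\le j\le m$, set
$$X_{xj}=\sqrt d\Big(\sqrt q\,G_0+\sqrt{\tau/n}\sum_{a=1}^nx_aG_a+\sqrt{1-q-\tau}\,H_{xj}\Big),$$
with all $G_a$ and $H_{xj}$ independent standard Gaussians. This array is transitive. Its off-diagonal correlations are $q+\tau\langle x,x'\rangle/n$, so $C$ has at most $n+2$ distinct entries.

Put $\lambda=\beta\sqrt{\tau d/n}$. Jensen's inequality in the variables $H_{xj}$, followed by $\log\cosh y\le|y|$, gives
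$$\mathbb EL_d(\beta)\le\frac{\log N}d+\frac{\beta^2(1-q-\tau)}2+\frac nd\,\lambda\sqrt{2/\pi}.$$

Let $g(y)=\log[2/(1+e^{-y^2})]$. Separating the diagonal term in a row of $\kappa$ gives
$$e^{-dS_i(u)}\le\frac1N+\exp\Big\{-\frac{du^2(1-q-\tau)}2-n\,g(\lambda u/\beta)\Big\}.$$
For $u\le\beta$, the second term is at least $e^{-\beta^2d}\ge1/N$, because $g(y)\le y^2/2$. So the first term changes $S_i(u)$ by at most $(\log2)/d$. Use the uniform prior in (2), together with (18) and Fatou's lemma. With $\lambda_0=\beta\sqrt{\tau/c_0}$, we obtain
$$\liminf_{d\to\infty}\big(F_d(\beta)-\mathbb EL_d(\beta)\big)\ge c_0\lambda_0\Big(\int_0^{\lambda_0}\frac{g(y)}{y^2}\,dy-\sqrt{2/\pi}\Big).$$
Integration by parts gives
$$\int_0^\infty\frac{g(y)}{y^2}\,dy=\int_0^\infty\frac{2\,dy}{1+e^{y^2}}\ge\int_0^\infty e^{-y^2}dy=\frac{\sqrt\pi}2>\sqrt{2/\pi}.$$
The gap is therefore positive once $c_0$ is small enough. ∎
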